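\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\wR}{\widetilde R}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Generalization of Negatively Tilted Losses:\\ The Dimension-Free Rate of TERM Is $n^{-2/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tilted empirical risk minimization (TERM) with a tilt $t<0$ suppresses samples of large loss, at the price of a non-convex objective. In high dimension, neither standard route to generalization is open for it: uniform convergence fails, and the minimizer is not stable. We determine how well TERM with weight decay $\lambda$ generalizes for bounded convex Lipschitz losses, in every dimension. With $n$ samples, \emph{every stationary point} has generalization gap
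$\widetilde O\big(n^{-1/2}+\sqrt{1+|t|/\lambda}\,/(\lambda n)\big)$.
This is tight for all $\lambda\ge n^{-1/2}$, even for the global minimizer. Consequently, for every fixed $t<0$, optimally tuned TERM has worst-case excess tilted risk $\widetilde\Theta(n^{-2/5})$, against $O(n^{-1/2})$ for $t\ge0$. No choice of weight decay, including a data-dependent one, improves the exponent. The proof rests on a new property of the landscape: the stationary points form a set of doubling dimension $O(1+|t|/\lambda)$, whatever the numbers of parameters and samples. The upper bound extends to hierarchical tilting.
\end{abstract}

\section{Introduction}

Let $z_1,\dots,z_n$ be independent samples from a distribution $P$, and let $f(\theta;z)$ be a loss with parameter $\theta\in\Theta\subset\R^d$. \citet{li2023} proposed to replace the average loss by the tilted loss $\wR$, the empirical version of the entropic risk $R$:
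\begin{equation}
\wR(t;\theta):=\frac1t\log\Big(\frac1n\sum_{i\in[n]}e^{tf(\theta;z_i)}\Big),\qquad
R(t;\theta):=\frac1t\log \E_{z\sim P}\,e^{tf(\theta;z)} .
\end{equation}
A positive tilt emphasizes large losses and preserves convexity. A negative tilt discounts large losses, which is the source of TERM's robustness to noisy data, but it can create many local minima. Li et al.\ left generalization bounds for TERM as an open direction.

We answer this question for convex losses with weight decay, that is, for the objective
\begin{equation}\label{eq:term}
\wR(t;\theta)+\frac\lambda2\|\theta\|^2 .
\end{equation}
A term that is added to every loss is also added to $\wR$. So \eqref{eq:term} is plain TERM for $\lambda$-strongly convex losses, which is the setting of \citet{li2023} without their smoothness condition. We are interested in the case where $t<0$ is fixed, $\lambda\ll|t|$, and $d$ is arbitrarily large.

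\subsection{Perspectives on Generalization}

\paragraph{Uniform convergence.} Existing bounds for negative tilts depend on the cardinality, VC dimension or Rademacher complexity of the loss class, or on the mutual information between the data and the output \citep{lee2020,leqi2022,aminian2025}. For general convex losses, these quantities are not bounded independently of $d$ \citep{shalev2010,feldman2016}.

\paragraph{Stability.} If $t\ge0$, then \eqref{eq:term} is strongly convex, and replacing one sample moves its minimizer by $O(1/(\lambda n))$. This gives the dimension-free rate $n^{-1/2}$ \citep{bousquet2002,shalev2010}. For $t<0$ the same argument needs $\lambda\gtrsim|t|$. Such a regularizer cancels the non-convexity, and it leaves a bias of order $|t|$ that does not vanish as $n$ grows.

\subsection{Motivating Examples}

Both obstacles occur in simple problems with $t<0$.

\textit{(a) Without weight decay, TERM can overfit completely.} Following \citet{shalev2010}, let $\Theta$ be the unit ball, let $z$ be a uniformly random subset of $[d]$, and let $f(\theta;z)=\max(0,\max_{j\in z}\theta_j)$. If $d\gg2^n$, some index $j$ is likely to belong to no sample. Then $e_j$ minimizes $\wR$, with value $0$, while $R(t;e_j)=\frac1t\log\frac{1+e^t}{2}>0=R(t;0)$.

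\textit{(b) With weight decay, TERM is unstable.} Let $\Theta=[-1,1]$, $z\in\{\pm1\}$ and $f(\theta;z)=(1+z\theta)/2$. For a nearly balanced sample and $\lambda\ll|t|$, the objective has a well at each endpoint. Changing one sample can move the global minimizer from one well to the other.

\subsection{Contributions}

We first show that the stationary points of \eqref{eq:term} form a set of doubling dimension $O(1+|t|/\lambda)$ (Theorem~\ref{thm:cover}). We then prove that all of them generalize, at a rate that does not depend on $d$ (Theorem~\ref{thm:upper}). The bound is therefore indifferent to the solver, the initialization and the schedule used to lower $t$. Finally, we prove a matching lower bound for the global minimizer (Theorem~\ref{thm:lower}). Together these results show that, up to logarithmic factors, the worst-case excess risk of optimally tuned TERM is
\[
|t|^{1/5}\,n^{-2/5}\qquad\text{whenever } n^{-1/2}\log n\lesssim |t|\lesssim 1 .
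\]
To our knowledge, no dimension-free consistency result was previously available for TERM with a fixed negative tilt and general convex losses.

\paragraph{Outline.} Section~\ref{sec:prop} describes the stationary points. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:hier} treats hierarchical tilting. We review related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conc}. The longer proofs are in the appendix.

\section{Stationary Points of TERM: Properties and Interpretations}\label{sec:prop}

\subsection{Assumptions}

\begin{assumption}[Bounded convex losses]\label{as:loss}
$\Theta$ is a closed convex subset of the Euclidean unit ball of $\R^d$. For every $z$, the function $f(\cdot;z):\Theta\to[0,1]$ is convex and $1$-Lipschitz.
\end{assumption}

We extend each $f(\cdot;z)$ to a convex $1$-Lipschitz function on $\R^d$, so all subgradients have norm at most $1$. To avoid questions of measurability we take the sample space to be countable. The upper bounds use only the following features of the exponential weights.

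\begin{assumption}[Weights]\label{as:w}
For a constant $\Gamma\ge1$, the weight function $w(y,z)$ takes values in $[1/\Gamma,1]$ and is $s$-Lipschitz in $y\in[0,1]$, where $s\le\Gamma$. The weight decay satisfies $0<\lambda\le1$.
\end{assumption}

TERM with $-t_0\le t<0$ is the case $w(y,z)=e^{ty}$, $s=|t|$, $\Gamma=e^{t_0}$. Throughout, $c,C,C_1,\dots$ are positive constants that depend only on $\Gamma$, and hence for TERM only on $t_0$. We write
\[
\kappa:=1+s/\lambda .
\]

\begin{definition}[Stationary points]\label{def:stat}
Let $U=(z_i)_{i\in I}$ be a finite sample. The set $K_\eta(U)$ consists of the $\theta\in\Theta$ for which there are subgradients $g_i\in\partial f(\theta;z_i)$ and a vector $\nu$ in the normal cone of $\Theta$ at $\theta$ such that
\[
\Big\|\avg_{i\in I}\ \xi_i\Big\|\le\eta,\qquad \xi_i:=w\big(f(\theta;z_i),z_i\big)\,(g_i+\lambda\theta+\nu).
\]
\end{definition}

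Every local minimizer $\theta$ of \eqref{eq:term} lies in $K_0(z_1,\dots,z_n)$. Indeed, with $p_i\propto e^{tf(\theta;z_i)}$ summing to one, the objective has the same directional derivatives at $\theta$ as the convex function $\sum_ip_if(\cdot;z_i)+\frac\lambda2\|\cdot\|^2$.

We measure distances between loss vectors by
\[
d_U(\theta,\theta')^2:=\avg_{i\in I}\big(f(\theta;z_i)-f(\theta';z_i)\big)^2,
\]
and define $d_P$ in the same way with the expectation under $P$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$.

\subsection{Interpretation 1: The Tilt Creates Few Dimensions}

A negative tilt adds concavity in proportion to the variance of the gradients. A cloud of points that is spread evenly over many directions is barely seen by any single gradient, so weight decay wins on such a cloud. The next lemma makes this precise for non-smooth losses. It is proved in Appendix~\ref{app:prop}.

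\begin{lemma}[Effective rank]\label{lem:rank}
Let Assumptions~\ref{as:loss} and~\ref{as:w} hold. Let $\theta$ be a finitely supported random point of $K_\eta(U)$, with mean $\bar\theta$ and covariance $\Sigma$. Then
\begin{align}
\lambda\tr\Sigma&\le C_1\big(s\|\Sigma\|_\op+\eta\sqrt{\tr\Sigma}\,\big),\label{eq:rank1}\\
\E\, d_U(\theta,\bar\theta)^2&\le C_1\big(\|\Sigma\|_\op+\eta\big).\label{eq:rank2}
\end{align}
\end{lemma}

Conversely, every large finite set carries a distribution that is spread evenly. It is found by exponential tilting.

\begin{lemma}[Flattening by a tilt]\label{lem:tilt}
Let $X$ be a finite subset of a ball of radius $\rho$, and let $b>0$. If $|X|\ge2e^{2b\rho^2}$, then $X$ carries a distribution with $\|\Sigma\|_\op\le1/b$ whose atoms have mass at most $1/2$.
\end{lemma}
\begin{proof}
Center the ball at the origin. Let $v$ maximize $\log\sum_{x\in X}e^{b\ip vx}-\frac b2\|v\|^2$ over $\R^d$, and put $p(x)\propto e^{b\ip vx}$. The first-order condition says that $v$ is the mean of $p$. Hence $\|v\|\le\rho$ and $p(x)\le e^{2b\rho^2}/|X|\le1/2$. The second-order condition says that $b^2\Sigma\preceq bI$.
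\end{proof}

Combining the two lemmas gives the following theorem (Appendix~\ref{app:prop}).

\begin{theorem}[Size of the stationary set]\label{thm:cover}
Under Assumptions~\ref{as:loss} and~\ref{as:w}, the following hold for every sample $U$ and every $\eta\ge0$.
\begin{enumerate}
\item[(i)] If $r>0$ and $r\ge C_2\eta/\lambda$, then every $r$-separated subset of $K_\eta(U)$ inside a ball of radius $2r$ has at most $e^{C\kappa}$ points. Every $r$-separated subset of $K_\eta(U)$ has at most $e^{C\kappa\log(2+1/r)}$ points.
\item[(ii)] If $0<\delta\le1$ and $\delta^2\ge C_2\eta$, then every subset of $K_\eta(U)$ that is $\delta$-separated in $d_U$ has at most $e^{C/\delta^2}$ points.
\end{enumerate}
\end{theorem}

For $\eta=0$, part (i) says that the stationary points have doubling dimension $O(1+|t|/\lambda)$. Part (ii) says that their loss vectors are no richer than those of linear functions on a ball.

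\subsection{Interpretation 2: Stationarity Survives Random Deletion}

A stationary point can vanish when samples are deleted, but it remains nearly stationary. The residual grows only as the square root of the number of deleted samples.

\begin{lemma}[Random deletion]\label{lem:del}
Let Assumptions~\ref{as:loss} and~\ref{as:w} hold, let $n\ge8$, and fix $\theta\in K_{1/n}(z_1,\dots,z_n)$. Let $T$ be a uniformly random subset of $[n]$ of size $m\le n/2$. With probability at least $1-n^{-2}$, the point $\theta$ lies in both $K_{\eta_m}((z_i)_{i\notin T})$ and $K_{\eta'_m}((z_i)_{i\in T})$, where
\[
\eta_m:=C_3\sqrt{m\log n}\,/n,\qquad \eta_m':=C_3\sqrt{(\log n)/m}.
\]
\end{lemma}
\begin{proof}
The vectors of Definition~\ref{def:stat} satisfy $\|\sum_i\xi_i\|\le1$. This forces $\|\nu\|\le\Gamma+2$, so $\|\xi_i\|\le\Gamma+4$. The sum $\sum_{i\in T}\xi_i$ has a mean of norm at most $1$ and variance at most $m(\Gamma+4)^2$. Exchanging one element of $T$ changes its norm by at most $2(\Gamma+4)$. Revealing $T$ one element at a time and applying Azuma's inequality gives $\|\sum_{i\in T}\xi_i\|\le C\sqrt{m\log n}$ with probability at least $1-n^{-2}$. Both claims follow, with the same $g_i$ and $\nu$.
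\end{proof}

\section{Generalization of TERM}\label{sec:upper}

Our main upper bound holds for any Lipschitz function of the loss. It therefore covers the average loss, the tilted loss and their restrictions to subgroups. Write $P_n$ for the empirical measure and $P\phi$ for the mean of a function $\phi$.

\begin{theorem}[Every stationary point generalizes]\label{thm:upper}
Let Assumptions~\ref{as:loss} and~\ref{as:w} hold, with $n\ge8$ and $\beta\in(0,1)$. Let $\psi(y,z)\in[0,1]$ be $1$-Lipschitz in $y$, and put $\psi_\theta(z):=\psi(f(\theta;z),z)$. With probability at least $1-\beta$, every $\theta\in K_{1/n}(z_1,\dots,z_n)$ satisfies
\[
|(P-P_n)\psi_\theta|\ \le\ \Delta:=C\log^2 n\,\sqrt{\log(e/\beta)}\,\Big(\frac1{\sqrt n}+\frac{\sqrt{1+s/\lambda}}{\lambda n}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}, and its idea is as follows. Hide a random block of $m$ samples. By Lemma~\ref{lem:del} and Theorem~\ref{thm:cover}(i), the remaining samples and about $\kappa$ further bits determine $\theta$ up to distance about $\sqrt m/(\lambda n)$. The hidden block is fresh data for this approximation. Passing from $m$ to $2m$ therefore costs
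\[
\frac{\sqrt m}{\lambda n}\cdot\sqrt{\frac\kappa m}=\frac{\sqrt\kappa}{\lambda n}
\]
at each dyadic scale. At the coarsest scale a union bound would cost $\sqrt{\kappa/n}$, which is too much. There we use Theorem~\ref{thm:cover}(ii) instead.

\begin{corollary}[Excess risk]\label{cor:upper}
Let Assumption~\ref{as:loss} hold, with $-t_0\le t<0$ and $n\ge\max(8,t_0)$. For $\lambda\in(0,1]$, with probability at least $1-\beta$, all local minimizers of \eqref{eq:term} satisfy $|R(t;\theta)-\wR(t;\theta)|\le C\Delta$. For $\lambda=\max(n^{-1/2},|t|^{1/5}n^{-2/5})$, with probability at least $1-\beta$, every global minimizer $\hat\theta$ satisfies
\[
R(t;\hat\theta)-\min_\Theta R(t;\cdot)\le C\log^2n\,\sqrt{\log(e/\beta)}\,\big(n^{-1/2}+|t|^{1/5}n^{-2/5}\big).
\]
\end{corollary}
\begin{proof}
Take $\psi(y,z)=(1-e^{ty})/|t|$. Then $R$ and $\wR$ are the images of $P\psi_\theta$ and $P_n\psi_\theta$ under the map $x\mapsto\frac1t\log(1+tx)$, which is $e^{|t|}$-Lipschitz on the relevant range. This proves the first claim. If $\theta^*$ minimizes $R$, then $\wR(t;\hat\theta)\le\wR(t;\theta^*)+\lambda/2$, and Hoeffding's inequality controls $\wR(t;\theta^*)-R(t;\theta^*)$. For the stated $\lambda$ we have $\sqrt\kappa/(\lambda n)\le1/(\lambda n)+\sqrt{|t|}/(\lambda^{3/2}n)\le2\lambda$.
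\end{proof}

\section{Limits of TERM}\label{sec:lower}

One might expect the factor $\sqrt\kappa$ to be an artifact of the proof, or to come only from poor local minima. It is attained by the global minimizer.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $-t_0\le t<0$, $n\ge C$ and $n^{-1/2}\le\lambda\le\min(1,c|t|/\log n)$. There is a problem satisfying Assumption~\ref{as:loss} for which the following holds with probability at least $9/10$. For all weight decays in $[0,\lambda]$, the objective \eqref{eq:term} has the same unique global minimizer $\hat\theta$, and
\[
\min\Big\{R(t;\hat\theta)-\wR(t;\hat\theta),\ \ R(t;\hat\theta)-\min_\Theta R(t;\cdot)\Big\}\ \ge\ \frac{c}{\lambda n}\sqrt{\frac{|t|}{\lambda\log n}} .
\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}. The tilt creates $e^{\Omega(|t|/\lambda)}$ wells, and we use them as the colors of an error-correcting code on training sets. Two training sets of the same color differ in at least $r\approx|t|/(\lambda\log n)$ samples. Within one well, the minimizer can then afford a component of size $\sqrt r/(\lambda n)$ that is private to its training set. This component is harmless on the training set and costly everywhere else.

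Theorem~\ref{thm:lower} shows that Theorem~\ref{thm:upper} is tight up to logarithms for every $\lambda\in[n^{-1/2},1]$. Indeed, the term $n^{-1/2}$ is attained by a Bernoulli loss that does not depend on $\theta$. For $\lambda>c|t|/\log n$, the second term exceeds the first by at most a factor $C\sqrt{\log n}$.

\begin{corollary}[No tuning helps]\label{cor:lower}
Let $n\ge C$ and $Cn^{-1/2}\log n\le-t\le t_0$. There is a problem satisfying Assumption~\ref{as:loss} for which the following holds with probability at least $9/10$. Simultaneously for all $\lambda\ge0$, every global minimizer $\hat\theta$ of \eqref{eq:term} satisfies
\[
R(t;\hat\theta)-\min_\Theta R(t;\cdot)\ge c\,(|t|/\log n)^{1/5}\,n^{-2/5}.
\]
\end{corollary}
\begin{proof}
The value $\lambda_*=(|t|/\log n)^{1/5}n^{-2/5}$ is admissible in Theorem~\ref{thm:lower}, and it gives excess risk at least $c\lambda_*$ for all $\lambda\le\lambda_*$. Add a coordinate $b\in[0,1/2]$ to that problem, and add $\frac{\lambda_*}4(\frac12-b)$ to every loss. The construction leaves room for this in Assumption~\ref{as:loss}. Both \eqref{eq:term} and $R$ split into a function of $b$ and a function of the other coordinates. For $\lambda>\lambda_*$ the minimizer has $b=\lambda_*/(4\lambda)<1/4$, which costs at least $\lambda_*/16$.
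\end{proof}

Corollaries~\ref{cor:upper} and~\ref{cor:lower} determine the rate. For $|t|$ below the range of Corollary~\ref{cor:lower}, the upper bound is already $\widetilde O(n^{-1/2})$.

\section{Extension: Hierarchical Tilting}\label{sec:hier}

Suppose the sample space is partitioned into $G$ groups. Let $n_g$ be the number of samples in group $g$, and let $\wR_g(\tau;\theta)$ be their $\tau$-tilted loss. To treat fairness and robustness together, \citet{li2023} use the objective
\[
\widetilde J(t,\tau;\theta):=\frac1t\log\sum_{g}\frac{n_g}{n}\,e^{t\wR_g(\tau;\theta)} .
\]

\begin{corollary}[Hierarchical TERM]
Let Assumption~\ref{as:loss} hold, with $|t|,|\tau|\le t_0$, $\lambda\in(0,1]$ and $n\ge8$. Let $\psi$ and $\Delta$ be as in Theorem~\ref{thm:upper}, with $s=|\tau|$. With probability at least $1-\beta$, every local minimizer of $\widetilde J(t,\tau;\theta)+\frac\lambda2\|\theta\|^2$ satisfies $|(P-P_n)\psi_\theta|\le C\sqrt{G\log n}\,\Delta$.
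\end{corollary}
\begin{proof}
The partial derivatives of $\widetilde J$ with respect to the $n$ losses sum to one. For a sample in group $g$ with loss $y$, the derivative is proportional to $e^{\omega_g+\tau y-3t_0}$, where $\omega_g=(t-\tau)\wR_g(\tau;\theta)\in[-2t_0,2t_0]$. For fixed $\omega$, these weights satisfy Assumption~\ref{as:w} with $\Gamma=e^{6t_0}$. A local minimizer lies in $K_0$ for its own $\omega$, with $\|\nu\|\le2$. It therefore lies in $K_{1/n}$ after $\omega$ is rounded to a grid of mesh $1/(4n)$. Apply Theorem~\ref{thm:upper} with a union bound over the at most $(Cn)^G$ grid points.
\end{proof}

\section{Related Approaches in Machine Learning}\label{sec:related}

\paragraph{Generalization of tilted and risk-sensitive objectives.} The closest work is that of \citet{aminian2025}, who give uniform and information-theoretic bounds for negative tilts. They allow unbounded losses and distribution shift, which we do not. Their bounds involve the size of the hypothesis class or a mutual information. \citet{lee2020} bound inverted optimized certainty equivalents, which include the negatively tilted risk, by Rademacher averages. \citet{leqi2022} obtain bounds that are uniform over risk functionals. For generalized linear models, contraction makes such bounds dimension-free and of order $n^{-1/2}$. \citet{foster2018} and \citet{mei2018} study stationary points of non-convex risks through uniform convergence of gradients. Example (a) shows that uniform convergence is unavailable for general convex losses.

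\paragraph{Stochastic convex optimization.} \citet{shalev2010} and \citet{feldman2016} showed that unregularized empirical minimizers can overfit in high dimension. The term of our lower-bound loss that penalizes unseen samples is modeled on their examples. \citet{carmon2024} control convex empirical minimizers through the non-negativity of Bregman divergences, and Lemma~\ref{lem:rank} uses the same fact.

\paragraph{Stability and measure decompositions.} Multi-scale decompositions of the sample were developed for uniformly stable algorithms by \citet{feldman2019} and \citet{bousquet2020}, and our dyadic blocks follow that idea. Their tail bounds are linear in $\log(1/\beta)$, which cannot be avoided for general stable algorithms \citep{dewasurendra2026}. Even if each of $e^{\kappa}$ wells came with a stable algorithm, a union bound would thus give $\kappa/(\lambda n)$ rather than the correct $\sqrt\kappa/(\lambda n)$. Lemma~\ref{lem:tilt} is an elementary relative of the decompositions into tilts of small covariance due to \citet{eldan2020}.

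\section{Discussion and Conclusion}\label{sec:conc}

We have shown that a vanishing amount of weight decay makes negatively tilted risk minimization consistent in every dimension, although the objective remains non-convex. The tilt has a definite statistical price for this estimator: the exponent drops from $1/2$ to $2/5$.

The results have the following limits. The constants grow exponentially with the bound $t_0$ on the tilt, and the two sides differ by logarithmic factors. The gap bound holds at every stationary point, but the excess risk bound concerns the global minimizer, and we give no efficient method for finding it. The lower bound concerns the TERM estimator rather than all learners, and it uses a non-smooth loss. We leave open whether smoothness restores the rate $n^{-1/2}$ for TERM.

\appendix
\section*{Appendix}

Appendix~\ref{app:prop} proves the results on the stationary set, Appendix~\ref{app:upper} the upper bound, and Appendix~\ref{app:lower} the lower bound. We use the inequalities of Hoeffding, Bernstein and Chernoff in their standard forms \citep{boucheron2013}.

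\section{Properties of Stationary Points (Proofs)}\label{app:prop}

\paragraph{Proof of Lemma~\ref{lem:rank}.}
Write $f_i=f(\cdot;z_i)$, fix $h_i\in\partial f_i(\bar\theta)$, and define
\[
x_i=\ip{h_i}{\theta-\bar\theta},\qquad y_i=\ip{h_i+\lambda\bar\theta}{\theta-\bar\theta},\qquad B_i=f_i(\theta)-f_i(\bar\theta)-x_i .
\]
Then $0\le B_i\le3$, $\E y_i=0$, $\E x_i^2\le\|\Sigma\|_\op$ and $\E y_i^2\le4\|\Sigma\|_\op$. Let $w_i$ and $\bar w_i$ be the weights of $z_i$ at $\theta$ and at $\bar\theta$, and let $B=\avg_iB_i$.

Take the inner product of $\avg_i\xi_i$ with $\theta-\bar\theta$. Since $\bar\theta\in\Theta$, we have $\ip\nu{\theta-\bar\theta}\ge0$. By convexity, $\ip{g_i}{\theta-\bar\theta}\ge x_i+B_i$. Hence
\[
\avg_i\,w_i\big(B_i+\lambda\|\theta-\bar\theta\|^2+y_i\big)\le\eta\|\theta-\bar\theta\| .
\]
The number $\bar w_i$ is deterministic, so $\E[w_iy_i]=\E[(w_i-\bar w_i)y_i]$. Moreover,
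\[
|w_i-\bar w_i|\,|y_i|\le s|x_i||y_i|+sB_i|y_i|\le s|x_i||y_i|+\frac{B_i}{2\Gamma}+\frac{3\Gamma s^2}2y_i^2 .
\]
Taking expectations and using $w_i\ge1/\Gamma$, we obtain
\[
\frac1\Gamma\Big(\lambda\tr\Sigma+\frac12\E B\Big)\le\eta\sqrt{\tr\Sigma}+(2s+6\Gamma s^2)\|\Sigma\|_\op .
\]
As $s\le\Gamma$, this gives \eqref{eq:rank1}. As $\tr\Sigma\le1$, it also gives $\E B\le C(\|\Sigma\|_\op+\eta)$. Now \eqref{eq:rank2} follows from $(f_i(\theta)-f_i(\bar\theta))^2\le2x_i^2+6B_i$. \qed

\paragraph{Proof of Theorem~\ref{thm:cover}.}
Take $C_2=128C_1$, where we may assume $C_1\ge1$.

(i) Let $X\subset K_\eta(U)$ be $r$-separated inside a ball of radius $2r$, and put $b=9C_1\kappa/r^2$. Suppose that $|X|\ge2e^{72C_1\kappa}$. Let $\theta,\theta'$ be independent draws from the distribution of Lemma~\ref{lem:tilt}. They differ with probability at least $1/2$, so
\[
\tr\Sigma=\tfrac12\E\|\theta-\theta'\|^2\ge r^2/4 .
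\]
Since $r\ge4C_1\eta/\lambda$, we have $C_1\eta\sqrt{\tr\Sigma}\le\frac\lambda2\tr\Sigma$. Then \eqref{eq:rank1} gives $\tr\Sigma\le2C_1s/(\lambda b)\le2r^2/9$, a contradiction.

Now let $N(r)$ be the largest size of an $r$-separated subset of $K_\eta(U)$. The balls of radius $2r$ around a maximal $2r$-separated subset cover $K_\eta(U)$, so $N(r)\le e^{C\kappa}N(2r)$. Also $N(r)\le1$ for $r\ge2$. Iterating proves the second claim.

(ii) Let $X\subset K_\eta(U)$ be $\delta$-separated in $d_U$, and put $b=32C_1/\delta^2$. If $|X|\ge2e^{2b}$, then Lemma~\ref{lem:tilt} with $\rho=1$ and \eqref{eq:rank2} give
\[
\delta^2/2\le\E\,d_U(\theta,\theta')^2\le4C_1(1/b+\eta)\le\delta^2/4,
\]
a contradiction. \qed

\section{Generalization of TERM (Proofs)}\label{app:upper}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
We may assume $\log(1/\beta)\le n$, since otherwise the bound is trivial. Put
\[
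L=\log(n/\beta),\qquad A=\kappa\log n+\log(1/\beta)\ge L .
\]
Let $M$ be the power of two with $n/8<M\le n/4$. For an ordered sample, let $P_m$ be the empirical measure of $z_1,\dots,z_m$.

\medskip\noindent\textit{Step 1: Nets.}
For $m\in\{1,2,4,\dots,2M\}$ put $r_m=C_2\eta_m/\lambda$. We may assume $C_3\ge1$, so that $r_m\ge1/n$. Let $X_m$ be a maximal $r_m$-separated subset of $K_{\eta_m}(z_{m+1},\dots,z_n)$, chosen by a fixed rule from $z_{m+1},\dots,z_n$. If that set is empty, let $X_m$ consist of one fixed point of $\Theta$. Theorem~\ref{thm:cover}(i) gives $\log|X_m|\le C\kappa\log n$.

For $m\le M$, the sets $X_m$ and $X_{2m}$ are independent of $z_1,\dots,z_m$. Also $|\psi_\theta-\psi_{\theta'}|\le\|\theta-\theta'\|$ pointwise. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/(3n)$,
\begin{equation}\label{eq:E1}
|(P-P_m)(\psi_\theta-\psi_{\theta'})|\le C\|\theta-\theta'\|\sqrt{A/m}
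\end{equation}
for all dyadic $m\le M$, all $\theta\in X_m$ and all $\theta'\in X_{2m}$.

\medskip\noindent\textit{Step 2: The coarsest scale.}
Let $V=(z_{M+1},\dots,z_{2M})$, and define
\[
Y=\{\theta\in X_{2M}:\ \theta\text{ is within distance }r_{2M}\text{ of a point of }K_{\eta'_M}(V)\}.
\]
The set $X_{2M}$ is independent of $V$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\beta/(3n)$,
\begin{equation}\label{eq:E2}
d_P(\theta,\theta')^2\le2d_V(\theta,\theta')^2+CA/n\qquad\text{for all }\theta,\theta'\in X_{2M}.
\end{equation}
Assume \eqref{eq:E2}, and put $\delta_*=C_4\big(r_{2M}+\sqrt{\eta'_M}+\sqrt{A/n}\big)$ with $C_4\ge8$ large enough. Let $\delta_*\le\delta\le1$, and consider a subset of $Y$ that is $\delta$-separated in $d_P$. By \eqref{eq:E2}, it is $\delta/2$-separated in $d_V$. Moving each of its points by at most $r_{2M}\le\delta/8$ gives a subset of $K_{\eta'_M}(V)$ of the same size that is $\delta/4$-separated in $d_V$. By Theorem~\ref{thm:cover}(ii), this size is at most $e^{C/\delta^2}$.

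Both $Y$ and the event \eqref{eq:E2} are independent of $z_1,\dots,z_M$. We condition on the other samples and chain over $Y$, assuming it is not empty. Let $J$ be the largest integer $j\ge0$ with $2^{-j}\ge\delta_*$, or $J=0$ if there is none. Then $2^{-J}\le2\delta_*$. Since $\eta_M'\ge n^{-1/2}$, we also have $4^J\le\sqrt n$.

For $j\le J$, let $N_j$ be a maximal $2^{-j}$-separated subset of $Y$ in $d_P$, and let $N_{J+1}=Y$. Then $|N_0|=1$, $\log|N_j|\le C4^j$ for $j\le J$, and $\log|N_{J+1}|\le CA$. Link each point of $N_{j+1}$ to a point of $N_j$ within $d_P$-distance $2^{-j}$. The difference of the functions $\psi_\theta$ across such a link is bounded by $1$ and has second moment at most $4^{-j}$.

Apply Bernstein's inequality to all links and to the root. With probability at least $1-\beta/(3n)$, the deviation $|P-P_M|$ is at most
\begin{itemize}
\item $C\sqrt{L/n}$ at the root,
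\item $C\big(2^{-j}\sqrt{(4^j+L)/n}+(4^j+L)/n\big)$ on every link from $N_{j+1}$ to $N_j$ with $j<J$,
\item $C\big(\delta_*\sqrt{A/n}+A/n\big)$ on every link from $N_{J+1}$ to $N_J$.
\end{itemize}
Summing along a chain gives
\begin{equation}\label{eq:E3}
\max_{\theta\in Y}|(P-P_M)\psi_\theta|\le\Delta_0:=C\Big(\frac{\log n+\sqrt L}{\sqrt n}+\frac{L\log n}n+\delta_*\sqrt{\frac An}+\frac An\Big).
\end{equation}

\medskip\noindent\textit{Step 3: Averaging over orderings.}
Call an ordered sample \emph{regular} if it satisfies \eqref{eq:E1} and \eqref{eq:E3}. An i.i.d.\ sample fails to be regular with probability at most $\beta/n$. By exchangeability and Markov's inequality, with probability at least $1-\beta$, at most a fraction $1/n$ of the $n!$ orderings of the sample fail to be regular. Fix such a sample, and fix any $\theta\in K_{1/n}(z_1,\dots,z_n)$.

Now order the sample uniformly at random, and write $\E_\pi$ for the average over orderings. Let $\theta^m$ be the point of $X_m$ nearest to $\theta$, with ties broken lexicographically. For every ordering,
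\[
\psi_\theta=(\psi_\theta-\psi_{\theta^1})+\sum_{m=1,2,4,\dots,M}(\psi_{\theta^m}-\psi_{\theta^{2m}})+\psi_{\theta^{2M}} .
\]
Apply $P-P_1$ to both sides and average. On the left we get $(P-P_n)\psi_\theta$, because $\theta$ does not depend on the ordering. On the right, $\theta^m$ and $\theta^{2m}$ do not change when the first $m$ positions are permuted. So in the $m$-th term, $P_1$ can be replaced by $P_m$ without changing the average. In the last term it can likewise be replaced by $P_M$. Hence
\begin{equation}\label{eq:tele}
(P-P_n)\psi_\theta=\E_\pi\Big[(P-P_1)(\psi_\theta-\psi_{\theta^1})+\sum_{m}(P-P_m)(\psi_{\theta^m}-\psi_{\theta^{2m}})+(P-P_M)\psi_{\theta^{2M}}\Big].
\end{equation}

By Lemma~\ref{lem:del} and the choice of the sample, all but a fraction $C/n$ of the orderings have three properties:
\begin{itemize}
\item the ordering is regular;
\item $\theta\in K_{\eta_m}(z_{m+1},\dots,z_n)$ for all dyadic $m\le2M$;
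\item $\theta\in K_{\eta_M'}(V)$.
\end{itemize}
For such an ordering, $\|\theta-\theta^m\|\le r_m$ for all $m$, and $\theta^{2M}\in Y$. The first term in \eqref{eq:tele} is then at most $2r_1$ in absolute value. By \eqref{eq:E1}, the $m$-th term is at most
\[
Cr_{2m}\sqrt{A/m}\le C\sqrt{A\log n}\,/(\lambda n).
\]
By \eqref{eq:E3}, the last term is at most $\Delta_0$. For the remaining orderings, each of the $O(\log n)$ terms is at most $2$. Therefore
\[
|(P-P_n)\psi_\theta|\le C\,\frac{\sqrt A\,\log^{3/2}n}{\lambda n}+\Delta_0+C\,\frac{\log n}n .
\]

\medskip\noindent\textit{Step 4: Collecting terms.}
By the definition of $\delta_*$,
\[
\delta_*\sqrt{\frac An}\le C\Big(\frac{\sqrt{A\log n}}{\lambda n}+\frac{\sqrt A\,\log^{1/4}n}{n^{3/4}}+\frac An\Big).
\]
It remains to use the following four bounds:
\[
A\le\kappa\log n\,\log(e/\beta),\qquad \frac{\log(1/\beta)}n\le\sqrt{\frac{\log(e/\beta)}n},\qquad
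\frac{\sqrt\kappa}{n^{3/4}}\le\frac1{\sqrt n}+\frac\kappa n,\qquad \frac\kappa n\le\frac{2\Gamma}{\lambda n}.
\]
They show that every term above is at most a constant multiple of $\Delta$. \qed

\section{Limits of TERM (Proofs)}\label{app:lower}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We construct a $2$-Lipschitz convex loss $f$ with $f(0;z)=0$, on a domain inside the ball of radius $1/10$. The loss $\frac12+\frac14f$ is then $\frac12$-Lipschitz, with values in $[0.45,0.55]$. Using it with the parameters $(t,\lambda)$ is equivalent to using $f$ with $(t/4,4\lambda)$, and risk differences are divided by $4$. So it suffices to prove the claim for $f$, now allowing $\lambda\le4$. Put $s=|t|$ and
\[
q=\Big\lfloor\frac s{40\lambda}\Big\rfloor,\qquad r=\Big\lfloor\frac q{40\log n}\Big\rfloor,\qquad\alpha=\frac1{20\lambda n},\qquad h=\frac{\alpha\sqrt r}2 .
\]
The hypotheses give $r\ge1$, $40\le q\le C\sqrt n$ and $\alpha\le1/(20\sqrt n)$. They also give
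\begin{equation}\label{eq:h}
\frac h{\sqrt q}\le\frac\alpha8,\qquad h\ge\frac c{\lambda n}\sqrt{\frac s{\lambda\log n}},\qquad h\ge\frac1{160n}.
\end{equation}

\medskip\noindent\textit{Step 1: The problem.}
Let $P$ be uniform on $[N]$, where $N\in[n^3,2n^3]$ is a multiple of $2q$. Give each $z\in[N]$ a label $\zeta_z\in\{\pm e_1,\dots,\pm e_q\}$, using all labels equally often. For $n\ge C$, with probability at least $9/10$, the samples are distinct and each label occurs at least $n/(4q)$ times. We work on this event.

Let $\mathcal S$ be the family of $n$-element subsets of $[N]$, with the metric $d(S,S')=|S\setminus S'|$. At most $(nN)^r\le e^{5r\log n}\le e^{q/8}$ sets are at distance less than $r$ from a given set. A greedy coloring with at most $e^{q/8}$ colors therefore ensures that distinct sets of the same color are at distance at least $r$.

By Hoeffding's inequality, at most a fraction $e^{-q/8}$ of the cube $\{\pm q^{-1/2}\}^q$ has inner product above $1/2$ with a given vertex. A greedy choice therefore yields at least $e^{q/8}$ vertices at pairwise distance at least $1$. Assign distinct vertices to the colors, and let $v_S$ be the vertex assigned to the color of $S$.

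For $x\in\R^n$ write $\rho(x)=\frac1t\log\frac1n\sum_ie^{tx_i}$. For a function $\phi$ on $[N]$, write $\rho_S(\phi)$ for $\rho$ applied to the values of $\phi$ on $S$. The parameter is $\theta=(a,u,y,o)\in\R^q\times\R^N\times\R^{\mathcal S}\times\R$. For $S\in\mathcal S$ define
\[
o_S=-\rho_S\big(z\mapsto h\ip{\zeta_z}{v_S}\big),\qquad
\theta_S=\Big(hv_S,\ \alpha\mathbf 1_S,\ \sqrt{h^2-o_S^2}\;e_S,\ o_S\Big).
\]
Here $|o_S|\le h/\sqrt q$. All the points $\theta_S$ have the same squared norm $2h^2+\alpha^2n\le1/100$. Let $\Theta$ be their convex hull, and let
\[
f(\theta;z)=\ell(\theta;z)+\Big(\sum_{S\not\ni z}y_S^2\Big)^{1/2},\qquad \ell(\theta;z)=\ip{\zeta_z}a-u_z+o .
\]
This loss is convex and $2$-Lipschitz.

From now on, $S$ is the observed sample. Fix $\lambda'\in[0,\lambda]$ and put
\[
F(\theta)=\rho_S(\ell(\theta;\cdot))+\frac{\lambda'}2\|\theta\|^2 .
\]
On $\Theta$ we have $|\ell|\le2\alpha$. On the cube $[-2\alpha,2\alpha]^n$, every partial derivative of $\rho$ is at least $e^{-4s\alpha}/n\ge1/(2n)$.

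\medskip\noindent\textit{Step 2: Comparing vertices.}
By the choice of the offsets, $\rho_{S'}(\ell(\theta_{S'};\cdot))=-\alpha$ for every $S'\in\mathcal S$. By \eqref{eq:h}, $\ell(\theta_{S'};z)$ is at most $-3\alpha/4$ for $z\in S'$ and at least $-\alpha/4$ for $z\notin S'$. Replacing the elements of $S'\setminus S$ by those of $S\setminus S'$ thus raises $d(S,S')$ arguments of $\rho$ by at least $\alpha/2$ each. Since all vertices have equal norm,
\begin{equation}\label{eq:vert}
F(\theta_{S'})\ge F(\theta_S)+\frac{\alpha}{4n}\,d(S,S').
\end{equation}

\medskip\noindent\textit{Step 3: Comparing mixtures.}
Write any $\theta\in\Theta$ as $\E\,\theta_{S'}$ for a random set $S'$. Let $S''$ be an independent copy of $S'$, and put $D=\E\,d(S,S')$. Let $V_a$, $V_u$ and $V_y$ be the total variances of the blocks $a$, $u$ and $(y,o)$ of $\theta_{S'}$. Then
\[
\|\theta\|^2=\E\|\theta_{S'}\|^2-V_a-V_u-V_y .
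\]

The second derivative of $\rho$ in a direction $x$ is $-s$ times the variance of the entries of $x$ under the tilted weights. These weights are at least $1/(2n)$, so this variance is at least half of the unweighted variance $\var_S(x)$. Since $\ell$ is linear in $\theta$, Taylor's formula gives
\[
\rho_S(\ell(\theta;\cdot))\ge\E\,\rho_S(\ell(\theta_{S'};\cdot))+\frac s4\,\E\var_S\big(\ell(\theta_{S'}-\theta;\cdot)\big).
\]
Each label occurs at least $n/(4q)$ times, so $\var_S(\ip{\zeta_z}a)\ge\|a\|^2/(2q)$ for every $a\in\R^q$. Using $\var(X+X')\ge\frac12\var(X)-\var(X')$, we get
\[
\var_S\big(\ell((a,u,y,o);\cdot)\big)\ge\frac{\|a\|^2}{4q}-\frac{\|u\|^2}n .
\]
Combine these bounds with \eqref{eq:vert}, $\lambda'\le\lambda$ and $s/(4n)\le\lambda/2$. This yields
\begin{equation}\label{eq:mix}
F(\theta)-F(\theta_S)\ge\frac{\alpha D}{4n}+\Big(\frac s{16q}-\frac\lambda2\Big)V_a-\lambda V_u-\frac\lambda2V_y .
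\end{equation}

Next we bound the variances. First, $V_u=\alpha^2\,\E\,d(S',S'')\le2\alpha^2D$. Second, the block $(y,o)$ has norm $h$ at every vertex, so $V_y\le2h^2\Pr(S'\ne S'')$. If $S'\ne S''$, then either their colors differ or $d(S',S'')\ge r$. The first event has probability at most $2V_a/h^2$, and the second at most $2D/r$. Hence
\[
V_y\le4V_a+4h^2D/r=4V_a+\alpha^2D .
\]
Substituting in \eqref{eq:mix}, and using $s/(16q)\ge5\lambda/2$ and $\lambda\alpha=1/(20n)$, gives
\[
F(\theta)-F(\theta_S)\ge\Big(\frac\alpha{4n}-\frac52\lambda\alpha^2\Big)D=\frac{\alpha D}{8n}.
\]
So $\theta_S$ is the unique minimizer of $F$ on $\Theta$. We have $f\ge\ell$ everywhere, with equality at $\theta_S$ for all $z\in S$, and $\rho$ is monotone. Therefore $\theta_S$ is also the unique global minimizer of \eqref{eq:term} with weight decay $\lambda'$.

\medskip\noindent\textit{Step 4: The risk of the minimizer.}
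We have $\wR(t;\theta_S)=-\alpha<0$. For $z\notin S$, since $q\ge40$,
\[
f(\theta_S;z)\ge h\sqrt{1-1/q}-2h/\sqrt q\ge0.65h .
\]
The set $S$ has $P$-measure at most $n^{-2}$, so the losses on $S$ affect $R$ by at most $Cn^{-2}$. By \eqref{eq:h}, it follows that $R(t;\theta_S)\ge0.6h$ for $n\ge C$.

At the average of all the vertices, every loss is at most $2h/\sqrt q+h/\sqrt{|\mathcal S|}\le0.4h$. Hence $\min_\Theta R(t;\cdot)\le0.4h$. The generalization gap and the excess risk of $\theta_S$ are both at least $h/5$, and \eqref{eq:h} completes the proof. \qed

\end{document}
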